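\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2^n}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Db}{\overline{D}}
\newcommand{\Gp}{G_{\mathrm{par}}}
\newcommand{\Dp}{D_{\mathrm{par}}}
\newcommand{\done}{\hfill\IEEEQED}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{On The Most Discriminative Encoders at Positive Rates: Parities Nearly Maximize the Fisher Information for Three or More Terminals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two correlated binary sources are compressed to one bit each, parity functions retain the most Fisher information about the correlation $\rho$. We study the same question at positive rates and for arbitrary encoders. There are $L$ terminals, which observe uniform strings whose modulo-two sum is Bernoulli noise of bias $\rho$. For $L\ge3$, and for every blocklength, rate, and correlation, we prove that the Fisher information exceeds an explicit function by a factor of at most $1+0.07\cdot4^{3-L}$. Block parities followed by a linear hash attain this function at all rates when $|\rho|\le0.61$, and attain it within a factor $1.05$ otherwise. At $\rho=0$, we determine the exact optimum at every common rate and for every $L\ge2$. This solves Amari's problem with both sources compressed at independence, and shows that the exponentially small term cannot be removed. For the Kullback-Leibler divergence between two positive correlations, we prove an analogous converse whose error vanishes as $L\to\infty$; the limit is exact when both correlations are at most $0.44$. The two-terminal problem at nonzero correlation remains open.
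\end{abstract}

\section{Introduction}

How should separately observed strings be compressed if the receiver only wants to learn their correlation? This is a basic question of multiterminal statistical inference \cite{HA98}. Amari \cite{Amari} examined it for two binary sources, with the Fisher information of the messages as the criterion. For one-bit messages, Amari and Kobayashi conjectured that a common parity function is optimal. Chen, Watanabe, and Yu proved this for unbiased pairs and, at nonnegative correlations, for identical pairs, together with a version for the Kullback-Leibler (KL) divergence \cite{CWY1}. They later proved the full conjecture \cite{CWY2}.

The one-bit problem is a model for the problem at positive rates, and its solution suggests a candidate there. Each terminal cuts its string into blocks of length $k$, computes the parity of each block, and compresses the parities by a common linear hash, as in K\"orner--Marton coding \cite{KM}. We call this scheme \emph{hashed parities}. The difficulty is the converse. It has to cover vector quantization, binning, and every other nonlinear encoder, and it has to recognize a block length $k$ that grows without bound as $\rho\to1$.

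In this paper, we prove such a converse for the $L$-terminal form of the source. Any $L-1$ of the strings are independent and uniform, and the sum of all $L$ strings is Bernoulli noise of bias $\rho$. The case $L=2$ is the source of \cite{Amari,CWY1}. Our results are as follows.
\begin{itemize}
\item For $L\ge3$, no encoders of rate $R$ retain more than $(1+0.07\cdot4^{3-L})\Gb(R)$ Fisher information per sample, even if one string is left uncompressed (Theorem~\ref{thm:main}). Here $\Gb$ is the performance of hashed parities with $k$ relaxed to a real number. The relaxation changes nothing for $|\rho|\le0.61$, and costs a factor of at most $1.05$ in general (Proposition~\ref{prop:par}).
\item At $\rho=0$, we find the exact optimum for all $L\ge2$, with all strings compressed at a common rate (Theorem~\ref{thm:zero}). For two terminals at low rates, the optimum is about $0.6$ percent above the value obtained by sending the first letters.
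\item For two positive correlations, the KL divergence obeys the corresponding relaxed parity bound, with a rate penalty that vanishes as $L\to\infty$ (Theorem~\ref{thm:KL}). When both correlations are at most $0.44$, this determines the limiting optimum at every rate.
\end{itemize}
For two terminals and $\rho\ne0$, we obtain the bound $1.07\,\Gb(R)$ only on average over the translates of one encoder (Remark~\ref{rem:two}).

The proofs assign an equivalent noise level to each coordinate of a random vector. This level is superadditive under independent sums, and it controls both the entropy and the statistical information along the noise semigroup. With three or more terminals, at least two independent quantization errors are added together, and this is what limits the benefit of nonlinear encoding.

In related work, quantization schemes for two compressed sources were analyzed by Zhang and Berger \cite{ZB} and by Han and Amari \cite{HA95}. The achievability in Theorem~\ref{thm:zero} is of this kind, and our contribution there is the converse. Amari \cite{Amari} showed that sending the first letters is optimal near independence among linear-threshold encoders. Hadar, Liu, Polyanskiy, and Shayevitz \cite{HLPS} found the optimal information per bit at independence when the receiver holds one of the two strings. Haim and Kochman \cite{HK} applied K\"orner--Marton coding, the case $k=1$, to testing. Among linear encoders, truncation is optimal for correlations of opposite signs \cite{GCT,CGT}. Parities have been used to estimate noise levels in \cite{LP,MPP}, and Fisher information per unit of entropy was studied for cardinality sketches in \cite{PW}. The closest result in spirit is that of Hosseini, Lovett, and Yaroslavtsev \cite{HLY}, who convert protocols for functions of a modular sum into linear sketches. Their number of players grows with the blocklength, and their conversion loses a constant factor in the message length.

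Section~\ref{sec:noise} formulates the problem and introduces the equivalent noise level. Sections~\ref{sec:Fisher} and~\ref{sec:KL} treat the Fisher information and the divergence. Section~\ref{sec:disc} describes what is left open.

\section{Equivalent Noise Levels}\label{sec:noise}

Logarithms are natural, $h$ is the binary entropy, and $d(\cdot\|\cdot)$ is the binary divergence. For $\mathbf s\in[0,\infty]^n$, let $Z_{\mathbf s}\in\F$ have independent coordinates, the $i$th of which equals $1$ with probability $(1-e^{-s_i})/2$. We write $Z_s$ if all $s_i$ equal $s$. Summands are always independent.

Let $M=L-1$. The strings $X_1,\ldots,X_M$ are independent and uniform on $\F$, and
\[
X_L=X_1+\cdots+X_M+Z_t,\qquad \rho=e^{-t}.
\]
Complementing one string reverses the sign of $\rho$, so we take $\rho\ge0$. An encoder has rate $R>0$ if it takes at most $e^{nR}$ values. For $\mathbf f=(f_1,\ldots,f_L)$, let $G(n,\mathbf f,\rho)$ be the Fisher information about $\rho$ in $(f_1(X_1),\ldots,f_L(X_L))$. Let $D(n,\mathbf f)$ be the divergence of the law of these messages under $\rho_0$ from their law under $\rho_1$. Maximizing over $L$ encoders of rate $R$, we set
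\[
G_L(R)=\limsup_{n\to\infty}\frac1n\max_{\mathbf f}G(n,\mathbf f,\rho),\qquad
D_L(R)=\limsup_{n\to\infty}\frac1n\max_{\mathbf f}D(n,\mathbf f).
\]

For a set of points $(R_a,V_a)$ with $R_a\ge0$ and bounded $V_a\ge0$, the time-sharing envelope is
\[
\env\{(R_a,V_a)\}(R)=\sup\Big\{\sum_a\lambda_aV_a:\ \lambda_a\ge0,\ \sum_a\lambda_a\le1,\ \sum_a\lambda_aR_a\le R\Big\}.
\]
It is nonnegative, nondecreasing, and concave. In particular, $\env(cR)\le c\env(R)$ for $c\ge1$.

We use the following reduction. Give $X_L$ to the receiver and condition on the first $M$ messages, whose law does not depend on $\rho$. Then $X_1,\ldots,X_M$ become independent vectors $N_1,\ldots,N_M$, and the receiver observes $N+Z_t$, where $N=N_1+\cdots+N_M$. The average of
\begin{equation}\label{eq:deficit}
\Delta=\frac1{Mn}\sum_{l=1}^M\big(n\ln2-H(N_l)\big)
\end{equation}
over the messages is at most $R$. Thus it suffices to bound the information in $N+Z_t$ by a concave nondecreasing function of $\Delta$.

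Let $\Psi(m)=m\artanh m$, and put
\begin{equation}\label{eq:psi}
\eta(x)=h\Big(\frac{1-e^{-x}}2\Big),\qquad
\psi(x)=\eta'(x)=\Psi(e^{-x})=\sum_{j\ge1}\frac{e^{-2jx}}{2j-1}.
\end{equation}
The function $\psi$ is convex and decreases from $\infty$ to $0$, and $-\psi'(x)=\psi(x)+(e^{2x}-1)^{-1}$. For a random vector $V\in\F$, let $m_i=\E[(-1)^{V_i}\mid V_j,\ j\ne i]$. We define the \emph{equivalent noise level} $\sigma_i(V)\in[0,\infty]$ by
\[
\psi(\sigma_i(V))=\E\,\Psi(m_i).
\]
For example, $\sigma_i(Z_{\mathbf s})=s_i$. If $V$ is uniform on the strings with prescribed parities on blocks of length $k$, then $\sigma_i(V+Z_s)=ks$.

The next lemma contains binary analogues of Stam's inequality and de Bruijn's identity \cite{Stam}. The first part uses the convexity argument of Mrs.~Gerber's lemma \cite{WZ}.

\begin{lemma}\label{lem:sigma}
For independent $V,V'$ and $\mathbf s\in(0,\infty)^n$, we have
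\begin{align}
\sigma_i(V+V')&\ge\sigma_i(V)+\sigma_i(V'),\label{eq:stam}\\
\E\,m_i^2&\le e^{-2\sigma_i(V)},\label{eq:second}\\
\partial_{s_i}H(V+Z_{\mathbf s})&=\psi(\sigma_i(V+Z_{\mathbf s})).\label{eq:bruijn}
\end{align}
\end{lemma}
\begin{IEEEproof}
The power series of $\Psi'$ has nonnegative coefficients, so $u\mapsto\ln\Psi'(e^u)$ is convex. Hence $\Psi'(am)/\Psi'(m)$ is nonincreasing in $m\in(0,1)$ for $a\in[0,1]$, which means that $\Psi(am)$ is a concave function of $\Psi(m)$. Therefore $\E\Psi(am_i)\le\Psi(ae^{-\sigma_i(V)})$. Given the other coordinates of both $V$ and $V'$, the sign $(-1)^{V_i+V_i'}$ has mean $m_im_i'$. The convexity of $\Psi$ and two uses of the last inequality give
\[
\psi(\sigma_i(V+V'))\le\E\Psi(m_im_i')\le\psi(\sigma_i(V)+\sigma_i(V')),
\]
which is \eqref{eq:stam}. Inequality \eqref{eq:second} holds because $\Psi$ is convex in $m^2$. Finally, let $\mathcal A_i\varphi(x)=\frac12(\varphi(x+e_i)-\varphi(x))$, where $e_i$ is the $i$th unit vector. The law $P$ of $V+Z_{\mathbf s}$ satisfies $\partial_{s_i}P=\mathcal A_iP$. Thus $\partial_{s_i}H=\frac12\sum_xP(x)\ln\frac{P(x)}{P(x+e_i)}$, and pairing $x$ with $x+e_i$ gives \eqref{eq:bruijn}.
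\end{IEEEproof}

By \eqref{eq:stam}, $\sigma_i(V+Z_{\mathbf s})$ is nondecreasing in every coordinate of $\mathbf s$. We also note that an increment $\xi_i=\varphi(V+e_i)-\varphi(V)$ has the form $(-1)^{V_i}\bar\xi_i$, where $\bar\xi_i$ does not depend on $V_i$. Hence
\begin{equation}\label{eq:pair}
\E\,\xi_i=\E[m_i\bar\xi_i],\qquad \E\,e^{\xi_i}=\E[\cosh\bar\xi_i+m_i\sinh\bar\xi_i].
\end{equation}

\section{Fisher Information Setting}\label{sec:Fisher}

A parity of $k$ noise bits has entropy $\eta(kt)$ and Fisher information $k^2\rho^{2k-2}/(1-\rho^{2k})$. Accordingly, let
\[
\Gb=\env\Big\{\Big(\frac{\eta(\kappa t)}\kappa,\ \frac{\kappa\rho^{2\kappa-2}}{1-\rho^{2\kappa}}\Big):\ \kappa\in[1,\infty)\Big\},
\]
and let $\Gp$ be the same envelope over integers $\kappa\ge1$. At $\rho=0$, both equal $\min\{R/\ln2,1\}$. For $\rho>0$ and $x=\kappa t$, the displayed point is
\begin{equation}\label{eq:point}
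\Big(t\,r(x),\ \frac{g(x)}{t\rho^2}\Big),\qquad\text{where}\quad r(x)=\frac{\eta(x)}x,\quad g(x)=\frac x{e^{2x}-1}.
\end{equation}

Our main result bounds arbitrary encoders by $\Gb$.

\begin{theorem}[Three or More Terminals]\label{thm:main}
Let $L\ge3$ and $\rho\in[0,1)$. If $f_1,\ldots,f_{L-1}$ have rate $R$ and $f_L$ is arbitrary, then
\[
G(n,\mathbf f,\rho)\le\big(1+0.07\cdot4^{3-L}\big)\,n\,\Gb(R).
\]
\end{theorem}

The following proposition evaluates $\Gb$ and compares it with what parities achieve.

\begin{proposition}[Hashed Parities]\label{prop:par}
Let $L\ge2$ and $\rho\in(0,1)$.
\begin{enumerate}
\item We have $G_L\ge\Gp$.
\item The ratio $g/r$ has a unique maximizer $x^\star\in(0.48,0.49)$. With $x_0=\max\{t,x^\star\}$,
\[
t\rho^2\,\Gb(R)=\begin{cases}
g(x_0)R/(t\,r(x_0)),&R\le t\,r(x_0),\\
g(x),&R=t\,r(x),\ t\le x\le x_0,\\
g(t),&R\ge\eta(t).
\end{cases}
\]
\item We have $\Gb\le1.05\,\Gp$. Moreover, $\Gb=\Gp$ if $\rho\le e^{-x^\star}$, and $\Gb/\Gp\to1$ uniformly in $R$ as $\rho\to1$.
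\end{enumerate}
\end{proposition}

In particular, for $\rho\le0.61$ and every $R$, the optimum $G_L(R)$ converges exponentially fast in $L$ to
\[
\frac1{1-\rho^2}\min\Big\{\frac R{h((1-\rho)/2)},\,1\Big\}.
\]
For larger $\rho$ and any integer $1\le k\le x^\star/t$, hashed parities of length $k$ are likewise optimal in the limit at the rate $\eta(kt)/k$.

At independence, we can find the optimum for each $L$, including $L=2$. Let $\phi(a)=\ln2-h((1-a)/2)$.

\begin{theorem}[Independent Sources]\label{thm:zero}
For $\rho=0$ and every $L\ge2$,
\[
G_L=\env\{(\phi(a),a^{2L}):\ 0\le a\le1\}.
\]
Moreover, $G_L(R)\ge(1+16^{-L})\,\Gb(R)$ for $R\le1/2$.
\end{theorem}

For $L=2$, the best Fisher information per bit sent by each terminal is therefore $\max_aa^4\ln2/\phi(a)\approx1.006$, compared with $1$ for sending letters.

\begin{remark}\label{rem:two}
Take $L=3$ and let $f_3$ be the identity. Theorem~\ref{thm:main} then says that any two encoders of rate $R$ for the two-terminal source satisfy
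\[
2^{-n}\sum_{w\in\F}G\big(n,(f_1,f_2(\cdot+w)),\rho\big)\le1.07\,n\,\Gb(R).
\]
This covers every scheme in which one terminal adds an independent uniform dither known to the receiver.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

We assume $\rho>0$; the case $\rho=0$ follows by continuity and part 2 of Proposition~\ref{prop:par}. We first bound the Fisher information by interpolating along the semigroup, a technique described in \cite{BGL}.

\begin{lemma}\label{lem:fisher}
The Fisher information about $t$ in $N+Z_t$ is at most
\[
\sum_{i=1}^n\Big(2\int_0^te^{2\sigma_i(N+Z_s)}\,ds\Big)^{-1}.
\]
\end{lemma}
\begin{IEEEproof}
Let $P_s$ be the law of $N+Z_s$. Take Lipschitz functions $w_i$ with $w_i(0)=0$ and $w_i(t)=1$, and put
\[
\varphi_s=\frac{\sum_iw_i(s)\mathcal A_iP_s}{P_s},\qquad J(s)=\sum_xP_s(x)\varphi_s(x)^2.
\]
Then $J(t)$ is the quantity to be bounded. In general, $J(s)$ is the Fisher information of $N+Z_{\mathbf s}$ in the direction $(w_i(s))_i$ at $\mathbf s=(s,\ldots,s)$. By data processing, $J(s)\le\sum_iw_i(s)^2/(e^{2s}-1)$, which tends to $0$ with $s$. Let $\xi_i$ be the increments of $\varphi_s$. The operators $\mathcal A_i$ commute and are self-adjoint, so
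\[
J'=\sum_i\E\big[2\varphi_s\mathcal A_i\varphi_s-\mathcal A_i(\varphi_s^2)+2w_i'\mathcal A_i\varphi_s\big]
=\sum_i\E\big[w_i'\xi_i-\tfrac12\xi_i^2\big]
\le\frac12\sum_i(w_i')^2e^{-2\sigma_i(N+Z_s)},
\]
where we used \eqref{eq:pair} and \eqref{eq:second}. Choose $w_i'$ proportional to $\min\{e^{2\sigma_i(N+Z_s)},K\}$, integrate, and let $K\to\infty$.
\end{IEEEproof}

Next we show that the extremal noise profiles are affine. We use the joint mixability theorem of Wang and Wang \cite{WW}: \emph{if finitely many distributions have nonincreasing densities on their supports $[0,b_j]$, and the sum of their means lies between $\max_jb_j$ and $\sum_jb_j-\max_jb_j$, then they admit a coupling whose sum is constant.}

\begin{lemma}\label{lem:affine}
Let $\ell,\ell_1,\ldots,\ell_M:[0,t]\to[0,\infty]$ be measurable. Suppose that $\ell_l(s)\ge s$, that $B=\int_0^te^{2\ell}<\infty$, and that
\begin{equation}\label{eq:split}
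\ell(s)\ge\sum_l\ell_l(s_l)+s-\sum_ls_l\qquad\text{whenever }\sum_ls_l\le s.
\end{equation}
Then there are $\alpha\ge0$ and $\kappa\ge1$ such that
\[
A(\alpha,\kappa):=\int_0^te^{2(M\alpha+\kappa s)}ds\le B,\qquad
F(\alpha,\kappa):=\int_0^t\psi(\alpha+\kappa s)\,ds\le\frac1M\sum_l\int_0^t\psi(\ell_l).
\]
\end{lemma}
\begin{IEEEproof}
We have $\ell(s)\ge\ell_l(s)\ge s$. If $B=A(0,1)$, these functions agree almost everywhere, and $(\alpha,\kappa)=(0,1)$ works. Otherwise, let $(\alpha,\kappa)$ minimize $F$ subject to $A\le B$. This convex problem is strictly feasible and $F$ is strictly decreasing. Hence $A=B$, and $(\alpha,\kappa)$ minimizes $F+\theta A$ for some $\theta>0$. Also $\alpha>0$, because $\partial_\alpha F\to-\infty$ as $\alpha\to0$.

Put $a(s)=2\theta e^{2(M\alpha+\kappa s)}$ and $b(s)=-\psi'(\alpha+\kappa s)$. Let $S$ have density proportional to $a$ on $[0,t]$, and let each of $S_1,\ldots,S_M$ have density proportional to $b$. The optimality conditions in $\alpha$ and $\kappa$ are
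\[
\int_0^tb=M\int_0^ta,\qquad c:=\E S-M\,\E S_1\ge0,\qquad(\kappa-1)c=0.
\]
Consider $t-S,S_1,\ldots,S_M$ and, if $c>0$, two further variables uniform on $[0,c]$. They have nonincreasing densities, and their means add up to $t$. By joint mixability, we can couple them so that their sum is $t$. Then $\sum_lS_l\le S$, and \eqref{eq:split} gives
\[
\E\,\ell(S)-\sum_l\E\,\ell_l(S_l)\ge c=\kappa c.
\]
Bounding $\psi$ and the exponential by their tangents, we obtain
\begin{align*}
\frac1M\sum_l\int_0^t\psi(\ell_l)-F+\theta(B-A)
&\ge\int_0^ta\,(\ell-M\alpha-\kappa s)-\frac1M\sum_l\int_0^tb\,(\ell_l-\alpha-\kappa s)\\
&=\Big(\int_0^ta\Big)\Big(\E\,\ell(S)-\sum_l\E\,\ell_l(S_l)-\kappa c\Big)\ge0.
\end{align*}
Since $A=B$, the claim follows.
\end{IEEEproof}

The profile $\alpha+\kappa s$ describes a parity of length $\kappa$ quantized with noise level $\alpha$. The last lemma shows that such quantization gains little.

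\begin{lemma}\label{lem:remove}
Let $M\ge2$ and $\epsilon=0.064\cdot4^{2-M}$. For all $\alpha\ge0$ and $x>0$, there are $y\ge x$ and $\theta\in(0,1]$ with
\[
\theta g(y)\ge e^{-2M\alpha}g(x),\qquad(1-\epsilon)\,\theta\,r(y)\le\int_0^1\psi(\alpha+xu)\,du.
\]
\end{lemma}
\begin{IEEEproof}
Let $y=x+\frac74\lambda M\alpha$ and $\theta=e^{-2(1-\lambda)M\alpha}$. By continuity, we can choose $\lambda\in[0,1]$ so that $y\le0.4$ if $\lambda>0$, and $y\ge0.4$ if $\lambda<1$. For $z\le0.4$, we have $-(\ln g)'(z)=1+\coth z-1/z\le1+z/3\le8/7$. This gives the first inequality.

Let $y_0=\min\{y,0.4\}$, $C=3.5\cdot4^{M-2}$, and $K=\lceil C/y_0\rceil\ge9$. Let $\psi_K$ be the sum of the first $K$ terms in \eqref{eq:psi}, and let $\eta_K(z)=\int_0^z\psi_K$. Then
\begin{equation}\label{eq:tail}
\eta-\eta_K\le\frac1{4K}\le\frac{y_0}{4C}.
\end{equation}
By concavity, $\eta(y)\ge y_0\,\eta(0.4)/0.4\ge1.119\,y_0$, so $\eta_K(y)\ge(1-\epsilon)\eta(y)$. The function
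\[
f(a)=e^{2(1-\lambda)Ma}\int_0^1\psi_K\big(a+(y-\tfrac74\lambda Ma)u\big)\,du
\]
is a positive mixture of exponentials, hence convex. We have $f(0)=\eta_K(y)/y$ and $\theta f(\alpha)\le\int_0^1\psi(\alpha+xu)du$. Thus it suffices to show $f'(0)\ge0$. Differentiation gives
\[
yf'(0)=(1-\lambda)Q_0+\lambda Q_1-\psi_K(0),
\]
where
\[
Q_0=2M\eta_K(y)+\psi_K(y),\qquad Q_1=\tfrac74M\big(\eta_K(y)/y-\psi_K(y)\big)+\psi_K(y).
\]
The quantity $\psi_K(0)-\frac12\ln K$ decreases in $K$ and is below $0.983$ at $K=9$. Since $K\le3.9\cdot4^{M-2}/y_0$,
\begin{equation}\label{eq:target}
\psi_K(0)\le1.664-\tfrac12\ln y_0+(M-2)\ln2.
\end{equation}

Suppose that $y\ge0.4$. In the expansion of $4\eta_K(y)+\psi_K(y)$, the coefficient of $e^{-2jy}$ is $(1-2/j)/(2j-1)$. Hence
\[
4\eta_K(y)+\psi_K(y)\ge4\ln2-\tfrac19-e^{-0.8}>2.2>1.664-\tfrac12\ln0.4.
\]
Also $2\eta_K(y)\ge2(\eta(0.4)-\frac1{36})>\ln2$. Therefore $Q_0\ge\psi_K(0)$.

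Suppose that $y\le0.4$, and put $\mu=\ln(2/y)>1.6$. We use $\psi(z)\ge\frac12e^{-z}\ln(2/z)$, $g(z)\ge(1-z)/2$, and $e^{-y}\ge2/3$. They give $\psi(y)\ge(1-y)\mu/2$ and
\[
r(y)-\psi(y)=\frac1y\int_0^y\big(z\psi(z)+g(z)\big)dz\ge\frac12+\frac y6(\mu-1).
\]
By \eqref{eq:tail}, $\eta_K(y)/y\ge r(y)-\frac1{14}$. As $\psi_K\le\psi$, it follows that $\frac74(\eta_K(y)/y-\psi_K(y))\ge\frac34>\ln2$, and that
\[
\frac72\,\frac{\eta_K(y)}y-\frac52\psi_K(y)\ge\frac32+\frac\mu2-\frac y{12}(7-\mu)\ge1.666-\frac12\ln y.
\]
By \eqref{eq:target}, $Q_1\ge\psi_K(0)$. Our choice of $\lambda$ now gives $f'(0)\ge0$.
\end{IEEEproof}

We can now prove the theorem. Fix a coordinate $i$, and put
\[
\ell(s)=\sigma_i(N+Z_s),\qquad\ell_l(s)=\sigma_i(N_l+Z_s),\qquad R_i=\frac1M\sum_l\int_0^t\psi(\ell_l).
\]
By \eqref{eq:stam}, these functions satisfy \eqref{eq:split}. By Lemma~\ref{lem:fisher}, coordinate $i$ contributes $G_i=(2\rho^2\int_0^te^{2\ell})^{-1}$ to an upper bound on the Fisher information about $\rho$. If $G_i>0$, apply Lemma~\ref{lem:affine}, and then Lemma~\ref{lem:remove} with $x=\kappa t$. Since $y\ge t$, \eqref{eq:point} gives
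\[
G_i\le\frac{e^{-2M\alpha}g(x)}{t\rho^2}\le\frac{\theta g(y)}{t\rho^2}\le\Gb\big(\theta t\,r(y)\big)\le\frac{\Gb(R_i)}{1-\epsilon}.
\]
By \eqref{eq:bruijn}, $\sum_iR_i=\frac1M\sum_l(H(N_l+Z_t)-H(N_l))\le n\Delta$. Hence $\sum_iG_i\le n\Gb(\Delta)/(1-\epsilon)$. Finally, $(1-\epsilon)^{-1}\le1+0.07\cdot4^{3-L}$, and the reduction of Section~\ref{sec:noise} finishes the proof. \done

\subsection{Proof of Proposition \ref{prop:par}}

\emph{Part 1.} Let every terminal apply the same linear hash to $b$ parities of length $k$. The sum of the messages is the hash of $W$, the vector of block parities of the noise. Its coordinates are independent Bernoulli$(p)$ with $p=(1-\rho^k)/2$. The score $S$ of $W$ is proportional to $|W|-bp$, where $|W|$ is the Hamming weight.

Let $\mathcal T$ be the set of vectors whose weight is within $A\sqrt b$ of $bp$. Take a uniformly random linear hash of rate $h(p)+\epsilon$ per block. Let $\hat S$ be the score of an element of $\mathcal T$ with the observed hash, or $0$ if there is none. The probability that $W$ collides with another element of $\mathcal T$ is exponentially small. Thus, for some hash,
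\[
\E(S-\hat S)^2\le4\,\E[S^2;\,W\notin\mathcal T]+o(b).
\]
The left side bounds the Fisher information lost by hashing. Since $\E S^4=O(b^2)$, the loss is an arbitrarily small fraction of $b$ for large $A$. Time sharing gives $G_L\ge\Gp$.

\emph{Part 2.} Let $\zeta(x)=xg(x)$ and $q=-\zeta''$. The series $q=1-x+\frac29x^3-\frac2{45}x^5+\cdots$ and its derivative alternate with decreasing terms on $(0,0.8]$. On this interval, therefore, $q>0$ and
\[
2.23\,q+q'\ge2.23\big(1-x+\tfrac29x^3-\tfrac2{45}x^5\big)-1+\tfrac23x^2-\tfrac29x^4>0,
\]
because the polynomial decreases and is positive at $0.8$. On the same interval, $v=e^{-2x}>0.2$, and \eqref{eq:psi} gives $\psi''/(-\psi')\ge2+4v/(3+2v)>2.23$. Hence $q/(-\psi')$ is strictly increasing, and so is
\[
\frac{g'(x)}{r'(x)}=\frac{\int_0^xz\,q(z)\,dz}{\int_0^xz\,(-\psi'(z))\,dz}.
\]
Since $r$ decreases, the curve $(r(x),g(x))$, $0<x\le0.8$, is the graph of a strictly concave increasing function. Thus $g/r=\zeta/\eta$ is unimodal there. Direct evaluation shows that its derivative is positive at $0.48$ and negative at $0.49$.

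The function $\zeta$ has its only critical point at the root $z_0\in(0.79,0.8)$ of $1-e^{-2z}=z$, so $\zeta/\eta$ also decreases beyond $0.8$. The points with $x>x_0$ therefore lie below the chord from the origin to the point $x_0$. The formula follows.

\emph{Part 3.} If $t\ge x^\star$, only $\kappa=1$ is needed. Otherwise, only the points with $t\le x=\kappa t\le x^\star$ are needed, and for them $r(x)\ge r(0.49)>1$. We have $\zeta\le z_0(1-z_0)<1/6$ and $\psi(z)\le(e^{2z}-1)^{-1}$. Hence
\[
z^2\psi''(z)=z^2\psi(z)+\zeta(z)+\frac{z^2}{2\sinh^2z}\le\frac56.
\]
As $r(x)=\int_0^1\psi(xu)du$, the function $r(x)+\frac56\ln x$ is concave. Let $k$ be a random rounding of $\kappa$ to its neighboring integers, with mean $\kappa$. Since $g$ is convex,
\[
\E\,g(kt)\ge g(x),\qquad\E\,r(kt)\le r(x)+\tfrac56(\ln\kappa-\E\ln k).
\]
The last difference is at most $\max_{0\le u\le1}(\ln(1+u)-u\ln2)<0.06$. Thus $\Gb(R)\le\Gp(1.05R)\le1.05\,\Gp(R)$. As $t\to0$, the relative increase in rate vanishes uniformly: the difference tends to $0$ if $\kappa\ge t^{-1/2}$, and $r(x)\to\infty$ otherwise. \done

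\subsection{Proof of Theorem \ref{thm:zero}}

For $X\in\F$, write $\tilde X=((-1)^{X_i})_i$. The converse rests on a spectral form of the binary rate-distortion bound.

\begin{lemma}\label{lem:spectral}
Let $X$ be uniform and $U=f(X)$. Let $a_1^2,\ldots,a_n^2$, with $a_j\in[0,1]$, be the eigenvalues of $\Sigma=\mathrm{Cov}(\E[\tilde X|U])$. Then $H(U)\ge\sum_j\phi(a_j)$.
\end{lemma}
\begin{IEEEproof}
Let $V=X+Z_s$ with $s>0$, and let $m_i=\E[\tilde V_i\mid U,V_j,\ j\ne i]$. The matrix $C=\E\,\mathrm{Cov}(\tilde V|U)=I-e^{-2s}\Sigma$ is positive definite. Predicting one coordinate of $\tilde V-\E[\tilde V|U]$ linearly from the others gives $1-\E m_i^2\le1/(C^{-1})_{ii}$. Since $\Psi$ is convex and increasing in $m^2$,
\[
\E\Psi(m_i)\ge\Theta\big((C^{-1})_{ii}\big),\qquad\Theta(b):=\Psi\big(\sqrt{1-1/b}\big).
\]
The function $\Theta$ is concave on $[1,\infty)$. Indeed, for $b=\cosh^2y$,
\[
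\Theta'(b)=\frac1{2\cosh^2y}\Big(1+\frac{2y}{\sinh2y}\Big),
\]
which decreases in $y$. The diagonal of $C^{-1}$ is a doubly stochastic average of its eigenvalues. Hence $\sum_i\E\Psi(m_i)\ge\sum_j\Psi(e^{-s}a_j)$. Integrate over $s>0$. By \eqref{eq:bruijn}, applied conditionally on $U$, the left side gives $n\ln2-H(X|U)=H(U)$. The right side gives $\sum_j\phi(a_j)$.
\end{IEEEproof}

At $\rho=0$, the $L$ strings are independent and the score is $\sum_i\prod_l\tilde X_{l,i}$. Let $\Sigma_l$ be the matrix of Lemma~\ref{lem:spectral} for $f_l$. Conditioning the score on the messages gives
\begin{equation}\label{eq:hadamard}
G(n,\mathbf f,0)=\sum_{i,j}\prod_{l=1}^L(\Sigma_l)_{ij}\le\frac1L\sum_l\sum_{i,j}|(\Sigma_l)_{ij}|^L\le\frac1L\sum_l\tr\Sigma_l^L.
\end{equation}
The last step uses $\sum_j|\Sigma_{ij}|^L\le((\Sigma^2)_{ii})^{L/2}\le(\Sigma^L)_{ii}$. Lemma~\ref{lem:spectral} now gives the converse.

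For achievability, the rate-distortion theorem provides, for large $n$, an encoder of rate $\phi(a)+\epsilon$ with a reconstruction $\hat X\in\{\pm1\}^n$ such that $\E\langle\tilde X,\hat X\rangle\ge na$. By the Cauchy-Schwarz inequality, $\tr\Sigma\ge na^2$. Use this encoder at all terminals, and translate the input of one terminal by a fixed vector. Averaged over this vector, the first sum in \eqref{eq:hadamard} equals $\sum_i(\Sigma_{ii})^L\ge na^{2L}$. Some translate attains at least the average, and time sharing gives the envelope.

Finally, take $a=1-2\delta$ with $\delta=16^{-L}$. Then $a^{2L}\ge1-4L\delta$ and $\frac12\le\phi(a)\le(1-(4L+1)\delta)\ln2$, which gives the last claim. \done

\section{KL-Divergence Setting}\label{sec:KL}

Fix distinct $\rho_c=e^{-t_c}\in(0,1)$ for $c=0,1$, and let $\bar t=\max\{t_0,t_1\}$. Put
\[
d_\kappa=d\Big(\frac{1+\rho_0^\kappa}2\Big\|\frac{1+\rho_1^\kappa}2\Big),\qquad
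c_\kappa=\begin{cases}\eta(\kappa t_0)+d_\kappa,&\rho_0>\rho_1,\\ \eta(\kappa t_0),&\rho_0<\rho_1.\end{cases}
\]
Let $\Db=\env\{(c_\kappa/\kappa,\,d_\kappa/\kappa):\kappa\in[1,\infty)\}$, and let $\Dp$ be the envelope over integers $\kappa\ge1$.

\begin{theorem}[Many Terminals]\label{thm:KL}
Let $L\ge2$. If $f_1,\ldots,f_{L-1}$ have rate $R$ and $f_L$ is arbitrary, then
\[
D(n,\mathbf f)\le n\,\Db\Big(R+\eta\Big(\frac{\bar t}{L-1}\Big)\Big).
\]
Moreover, $D_L\ge\Dp$. If $\rho_0,\rho_1\le0.44$, then
\[
\lim_{L\to\infty}D_L(R)=\Db(R)=\Dp(R)=d_1\min\{R/c_1,1\}.
\]
\end{theorem}

\subsection{Proof of the Upper Bound in Theorem \ref{thm:KL}}

Let $\mathcal D(\mathbf s,\mathbf u)$ be the divergence of the law of $N+Z_{\mathbf s}$ from that of $N+Z_{\mathbf u}$. For $v\in\mathbb R$ and $|m|<1$, define $\Lambda$ by
\begin{equation}\label{eq:Lambda}
\Lambda(v,\Psi(m))=\frac12\max_{\xi\in\mathbb R}\big[vm\xi+1-\cosh\xi-m\sinh\xi\big].
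\end{equation}
The right side is even in $m$, so this is well defined.

\begin{lemma}\label{lem:HJ}
The function $\Lambda(v,\cdot)$ is concave and nondecreasing, with slope at most $(v-1)^2/4$. For positive $\mathbf s,\mathbf u$,
\begin{equation}\label{eq:HJ}
(v\,\partial_{s_i}+\partial_{u_i})\,\mathcal D(\mathbf s,\mathbf u)\le\Lambda\big(v,\psi(\sigma_i(N+Z_{\mathbf s}))\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $m=\tanh y$ and $w=\sinh y>0$. The maximizer in \eqref{eq:Lambda} satisfies $\sinh(\xi+y)=vw$. Differentiating, we find that the slope of $\Lambda(v,\cdot)$ is $(B/A-v)/2$, where
\[
A=\Psi'(m)=\arsinh w+w\sqrt{1+w^2},\qquad B=v\arsinh(vw)+w\sqrt{1+v^2w^2}.
\]
Both vanish at $w=0$, and
\[
\frac{dB/dw}{dA/dw}=\frac12\Big(q+\frac{v^2}q\Big),\qquad q=\sqrt{\frac{1+v^2w^2}{1+w^2}}.
\]
As $w$ increases, $q$ moves monotonically from $1$ toward $|v|$. Thus the ratio of derivatives is nonincreasing and lies between $|v|$ and $(1+v^2)/2$. The same holds for $B/A$, which proves the first claim.

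Let $\xi_i$ be the increment of the log-likelihood ratio. With expectations under the law of $N+Z_{\mathbf s}$, we have $\partial_{s_i}\mathcal D=\frac12\E\xi_i$ and $\partial_{u_i}\mathcal D=\frac12\E[1-e^{\xi_i}]$. By \eqref{eq:pair}, the left side of \eqref{eq:HJ} is at most $\E\Lambda(v,\Psi(m_i))$. Jensen's inequality completes the proof.
\end{IEEEproof}

We integrate \eqref{eq:HJ} along the path that is exact for one parity. This path is the Schr\"odinger bridge of a two-state chain; see \cite{Leonard} for the general notion. For $\kappa\ge1$, define $\tau=\tau_\kappa$ on $[0,t_1]$ by
\[
e^{-\kappa\tau(u)}=m(u)=\cosh\kappa u-\gamma\sinh\kappa u,\qquad\gamma=\frac{\cosh\kappa t_1-\rho_0^\kappa}{\sinh\kappa t_1}>0.
\]
The function $m$ is positive and strictly convex, with $m(0)=1$ and $m(t_1)=\rho_0^\kappa$. Thus $\tau$ increases from $0$ to a maximum $T(\kappa)\ge t_0$, and then, if $T(\kappa)>t_0$, decreases to $t_0$. We have $T(\kappa)\le\bar t$. Indeed, $m$ is decreasing if $\gamma\ge1$, and $m(u)\ge e^{-\kappa u}$ if $\gamma\le1$.

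\begin{lemma}\label{lem:bridge}
Let $\ell$ be superadditive on $[0,\bar t]$, with $s\le\ell(s)\le Ks$. Define $\kappa\in[1,K]$ by
\begin{equation}\label{eq:match}
\int_0^{t_0}\psi(\ell(s))\,ds=\int_0^{t_0}\psi(\kappa s)\,ds=\frac{\eta(\kappa t_0)}\kappa.
\end{equation}
Then $\int_0^{t_1}\Lambda\big(\tau_\kappa',\psi(\ell(\tau_\kappa))\big)du\le d_\kappa/\kappa$.
\end{lemma}
\begin{IEEEproof}
We first treat the linear profile. Let
\[
\xi(u)=\ln\frac{(1-m)(1+e^{-\kappa u})}{(1+m)(1-e^{-\kappa u})}.
\]
Substitution gives $\sinh\xi+m\cosh\xi=\tau'm$ and $\cosh\xi+m\sinh\xi=\gamma$. Hence $\xi$ is the maximizer in \eqref{eq:Lambda} for $v=\tau'(u)$, and
\begin{equation}\label{eq:support}
\Lambda(v,\psi(\kappa\tau))+\frac{\gamma-1}2\ge\frac{vm\xi}2\quad\text{for all }v,\ \text{with equality at }v=\tau'.
\end{equation}
Also, $\xi$ is the log-likelihood increment for single bits of biases $m(u)$ and $e^{-\kappa u}$. By the calculation in Lemma~\ref{lem:HJ}, their divergence has derivative $\kappa\Lambda(\tau',\psi(\kappa\tau))$ in $u$. Therefore
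\begin{equation}\label{eq:exact}
\int_0^{t_1}\Lambda(\tau',\psi(\kappa\tau))\,du=\frac{d_\kappa}\kappa.
\end{equation}

Next, let $\Gamma(s)=\psi(\ell(s))-\psi(\kappa s)$. We claim that
\begin{equation}\label{eq:major}
\Gamma\le0\ \text{on }[t_0,\bar t],\qquad\int_x^{t_0}\Gamma\le0\ \text{for }0\le x\le t_0.
\end{equation}
Let $k(x)=2x^{-2}\int_0^x\ell$. Averaging $\ell(x)\ge\ell(s)+\ell(x-s)$ over $s$ gives $\ell(x)\ge xk(x)$. Hence $k$ is nondecreasing, as observed by Bruckner and Ostrow \cite{BO}. If $k(x)\le\beta$, then $\int_0^y(\beta s-\ell(s))ds\ge0$ for all $y\le x$. Since $-\psi'$ is positive and decreasing, it follows that
\begin{equation}\label{eq:early}
\int_0^x\big(\psi(\ell(s))-\psi(\beta s)\big)ds\ge\int_0^x-\psi'(\beta s)\,(\beta s-\ell(s))\,ds\ge0.
\end{equation}
With $x=t_0$ and $\beta=k(t_0)$, this shows $\kappa\le k(t_0)$, which gives the first part of \eqref{eq:major}. For the second part, use \eqref{eq:match} and \eqref{eq:early} with $\beta=\kappa$ if $k(x)\le\kappa$. If $k(x)>\kappa$, then $\Gamma\le0$ on $[x,t_0]$.

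Let $w(u)\ge0$ be the slope of $\Lambda(\tau'(u),\cdot)$ at $y(u)=\psi(\kappa\tau(u))$. It is bounded. By concavity and \eqref{eq:exact}, it remains to prove $\int_0^{t_1}w\,\Gamma(\tau)\,du\le0$. Let $u_0$ be the first time at which $\tau=t_0$. The integrand is nonpositive after $u_0$.

For $u<u_0$, we have $\tau'(u)>0$. The concave function $p_u=(\Lambda(\tau'(u),\cdot)+\frac{\gamma-1}2)/\tau'(u)$ has slope $\omega(u)=w(u)/\tau'(u)$ at $y(u)$. Let $0<u<u'<u_0$, $y=y(u)$, and $y'=y(u')<y$. By \eqref{eq:support}, $p_u(y)\le p_{u'}(y)$ and $p_{u'}(y')\le p_u(y')$. Thus
\[
\omega(u)(y-y')\le p_u(y)-p_u(y')\le p_{u'}(y)-p_{u'}(y')\le\omega(u')(y-y').
\]
So $\omega$ is nondecreasing. In the variable $s=\tau(u)$, the integral up to $u_0$ is $\int_0^{t_0}\omega\,\Gamma\,ds$, which is nonpositive by \eqref{eq:major}.
\end{IEEEproof}

Different coordinates need different paths, while the noise level of each coordinate depends on the paths of all the others. We resolve this by a fixed point.

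Fix $K>1$, and let $\delta=\bar t/M$. Given $(\kappa_i)_i\in[1,K]^n$, put $T_i=T(\kappa_i)$, $\mathbf T=(T_i)_i$, and
\[
a_i(s)=\frac1M\sum_l\sigma_i(N_l+Z_{s\mathbf T/T_i}),\qquad
\ell_i(s)=\min\Big\{Ks,\ \max\Big[\sum_ja_i(s_j)+s-\sum_js_j\Big]\Big\}.
\]
The maximum is over finite, possibly empty, lists with $s_j\ge\delta$ and $\sum_js_j\le s$. On $[0,\bar t]$, the function $\ell_i$ is superadditive and lies between $s$ and $Ks$. Each list has at most $M$ entries. Assign them to distinct summands $N_l$, apply \eqref{eq:stam}, and average over the cyclic shifts of the assignment. This gives
\begin{equation}\label{eq:below}
\ell_i(s)\le\sigma_i(N+Z_{s\mathbf T/T_i}).
\end{equation}
For fixed $s$, the lists form a compact set, so $\ell_i(s)$ is continuous in $\mathbf T$. By dominated convergence, solving \eqref{eq:match} for each $\ell_i$ defines a continuous map of $[1,K]^n$ into itself. Let $(\kappa_i)_i$ be a fixed point, which exists by Brouwer's theorem.

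Now move $\mathbf s$ along $\theta\mathbf T$ as $\theta$ increases from $0$ to $1$. Then move it along $(\max\{\theta T_i,t_0\})_i$ as $\theta$ decreases to $0$. At the same time, increase each $u_i$ from $0$ to $t_1$ so that $s_i=\tau_{\kappa_i}(u_i)$. Whenever $u_i$ is moving, $\mathbf s\ge s_i\mathbf T/T_i$ coordinatewise. Hence $\sigma_i(N+Z_{\mathbf s})\ge\ell_i(s_i)$ by \eqref{eq:below}. At the start of the path, $\mathcal D\to0$ by data processing, because each $s_i/u_i$ has a finite positive limit. Lemmas~\ref{lem:HJ} and~\ref{lem:bridge} show that the final value $D$ of $\mathcal D$ satisfies
\begin{equation}\label{eq:Dsum}
D\le\sum_id_{\kappa_i}/\kappa_i.
\end{equation}

For the entropy, integrate \eqref{eq:bruijn} along $(\min\{\theta T_i,t_0\})_i$. Whenever $s_i$ is moving on this path, $\mathbf s\le s_i\mathbf T/T_i$. With the convexity of $\psi$, this gives
\[
\sum_i\int_0^{t_0}\psi(a_i)\le\frac1M\sum_l\big(H(N_l+Z_{t_0})-H(N_l)\big).
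\]
We have $\psi(\ell_i(s))\le\psi(s)$ for $s<\delta$, and $\psi(\ell_i(s))\le\psi(a_i(s))+\psi(Ks)$ for $s\ge\delta$. Thus, with $\epsilon=\eta(\delta)+(\ln2)/K$,
\begin{equation}\label{eq:Hsum}
\sum_i\frac{\eta(\kappa_it_0)}{\kappa_i}\le n(\Delta+\epsilon)-\frac1M\sum_l\big(n\ln2-H(N_l+Z_{t_0})\big).
\end{equation}

Each term of the last sum is nonnegative. If $\rho_0>\rho_1$, it is at least $D$. To see this, let $p$ be the density of $N_l+Z_{t_0}$ with respect to the uniform law, and let $\mathsf T$ be convolution with the law of $Z_{(t_1-t_0)/2}$. Jensen's inequality gives $\langle p,\ln\mathsf T^2p\rangle\ge\langle\mathsf Tp,\ln\mathsf Tp\rangle\ge0$. By data processing,
\[
D\le\langle p,\ln p-\ln\mathsf T^2p\rangle\le n\ln2-H(N_l+Z_{t_0}).
\]

By \eqref{eq:Dsum}, we can write $D=\lambda\sum_id_{\kappa_i}/\kappa_i$ with $\lambda\in[0,1]$. For either order of $\rho_0$ and $\rho_1$, \eqref{eq:Hsum} then gives $\lambda\sum_ic_{\kappa_i}/\kappa_i\le n(\Delta+\epsilon)$. Hence $D\le n\Db(\Delta+\epsilon)$. Let $K\to\infty$ and apply the reduction of Section~\ref{sec:noise}. \done

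\subsection{Proof of the Remaining Claims in Theorem \ref{thm:KL}}

For achievability, we apply K\"orner--Marton testing, as in \cite{HK}, to $b$ parities of length $k$. Let $p_c=(1-\rho_c^k)/2$, use a uniformly random linear hash, and fix a small $\epsilon>0$.

If $\rho_0>\rho_1$, use the rate $h(p_0+\epsilon)+d_k$ per block. Decide $\rho_0$ exactly when the sum of the messages is the hash of a vector of weight at most $b(p_0+\epsilon)$. The type I error vanishes, and the average type II error is at most $e^{-bd(p_0+\epsilon\|p_1)}+O(e^{-bd_k})$.

If $\rho_0<\rho_1$, use the rate $h(p_0)$. Decide $\rho_1$ exactly when the sum is the hash of a vector of weight at most $b(p_0-\epsilon)$. The average type I error vanishes, and the type II error is at most $e^{-bd(p_0-\epsilon\|p_1)}$.

In both cases, fix a good hash. Data processing, the limit $\epsilon\to0$, and time sharing give $D_L\ge\Dp$.

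Finally, we have the identity
\[
d_\kappa=\int_{t_1}^{t_0}\!\!\int_s^{t_0}\frac{\kappa^2e^{-\kappa s'}}{2\sinh\kappa s}\,ds'\,ds,
\]
in which the two integrals have the same orientation. The derivative of the logarithm of the integrand with respect to $\ln\kappa$ is $2-\kappa s'-\kappa s\coth\kappa s$. It is negative for $\kappa\ge1$ and $s,s'\ge0.8$. If $\rho_0,\rho_1\le0.44$, then $d_\kappa$ therefore decreases, and both $d_\kappa/\kappa$ and $d_\kappa/c_\kappa$ are largest at $\kappa=1$. This identifies the two envelopes, and the limit follows from the two bounds. \done

\section{Discussion}\label{sec:disc}

We asked how far the optimality of parities extends from one bit to positive rates. For the Fisher information and at least three terminals, it extends to arbitrary encoders up to two factors. The first tends to one exponentially in $L$, and Theorem~\ref{thm:zero} shows that it is needed. The second comes from rounding the block length; it is at most $1.05$ and is absent for $|\rho|\le0.61$.

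The converses in Theorems~\ref{thm:main} and~\ref{thm:KL} use only the conditional independence of the first $L-1$ strings and the average deficit \eqref{eq:deficit}. They therefore also hold when these terminals communicate interactively on a public board, using at most $(L-1)nR$ nats in total. They hold without the error terms when $L=2$ and one encoder is linear, since a uniform vector on a coset is a sum of any number of independent uniform vectors on cosets of the same subspace.

Three questions are not settled here. The first is whether the real parameter $\kappa$ can always be restricted to integers in the limit $L\to\infty$. The second is whether the divergence admits a small multiplicative bound already for $L=3$. The third is the two-terminal problem with $\rho\ne0$. By Remark~\ref{rem:two}, a pair of encoders can exceed $1.07\,\Gb(R)$ per sample only by exploiting the relative position of its two partitions. Lemma~\ref{lem:spectral} shows that this does not improve the optimum at independence, and an extension of that lemma to correlated sources would be a natural next step.

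\end{document}
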